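# How Many Frames Does an Attention Bottleneck Need? Exact Exponents and a Memory Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention bottleneck ranks the $L$ patches of an image and lets a controller act on the top $l$. We determine how many frames a one-pass learner with bounded memory needs in order to train such a policy on a one-step teacher–student task. In this task, patches are independent Gaussian vectors of dimension $c=L^{o(1)}$, scores are linear, and $l$ is fixed. The correct action is a known balanced symmetric function of one independent random bit per selected patch. Let $k\le l$ be the lowest Fourier degree of that function, so that $k=l$ for parity. If $c/\ln L\to\kappa$, the optimal number of frames for learners with $L^{o(1)}$ bits is $L^{E(\kappa,k)+o(1)}$, where

$$E(\kappa,k)=\inf_{0\le s<1}\Big\{k\,\frac{1-s}{1+s}-\frac{\kappa}{2}\ln(1-s^2)\Big\},\qquad E(\infty,k)=k .$$

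One step of evolution strategies attains this bound. When $c/\ln L\to\infty$, the exponent stays equal to $k$ for memory as large as $L^{1-\delta}$, while with $L^{1+o(1)}$ bits only $O(c\log^2L)$ frames are needed. The lower bounds are unconditional and allow unlimited computation.

## 1 Introduction

An agent that learns from pixels has to discover which parts of the image matter. *Attention bottlenecks* build this choice into the policy: a head scores the patches, and the controller sees only the best few [1]. Choromanski et al. [2] made the scoring step fast with their IAP-rank mechanism. This let them train very compact policies by evolution strategies (ES) [3] on images with up to 19,200 patches.

Once inference scales with resolution, the remaining question is whether training does. A counting argument is encouraging: a linear head has $c$ parameters, and its statistical capacity is only $O(c\log L)$, whatever the value of $l$. The experiments of [2] suggest that counting misses something. Under visual distractions, performance improved both with smaller patches and with fewer selected patches. The explanation was left open.

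In this paper we find the exact exponent of the training cost in a Gaussian model of this setting. The resource that counting ignores is memory. On-policy ES and online gradient descent carry little besides their parameters from one frame to the next. We show that the cost for such learners is governed by the probability that two random heads select the same patches.

Our contributions are the following, with $l$ fixed and one pass over the data throughout.

**A general lower bound:** For any family of heads and any image distribution, suppose the controller reads independent random bits attached to the selected patches. Let $\lambda$ be the collision probability of the heads. A learner with $M$ bits then needs $\lambda^{-1+\delta}/\mathrm{poly}(M,\log\frac1\lambda)$ frames, for every fixed $\delta>0$ (Theorem 4.3).

**An exact scaling law:** For Gaussian patches, linear scores and a symmetric controller, the optimal exponent with $L^{o(1)}$ bits is $E(\kappa,k)$. It increases with both the patch size and $k$, and ES attains it (Theorem 4.4).

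**A memory threshold:** In the same model with $\log L\ll c\le L^{o(1)}$, additional memory does not improve the exponent until the learner can store roughly a whole image. At that point the cost falls from $L^{k+o(1)}$ frames to $O(c\log^2L)$ (Theorem 4.5).

## 2 Related Work

Generalization bounds that are logarithmic in the number of tokens are known for attention [4] and for multiple-instance learning [5]. The efficient multiple-instance learners of [6] use a number of examples polynomial in the bag size. Marion et al. [7] analyze gradient training of a head that must locate one relevant token. Statistical-query lower bounds are known for compositional attention tasks [8] and for retrieval encoders [9]. Baherwani et al. [10] find empirically that context length and sparsity govern how long attention patterns take to learn.

Memory–sample lower bounds were proposed by Steinhardt, Valiant and Wager [11] and proved for parities by Raz [12]. They were extended to sparse parities and general classes [13, 14], related to statistical-query dimension [15], and applied to Transformers [16]. These theorems lose constant factors in the exponent of the sample size, which is the quantity we determine. Polynomial tradeoffs are known for other tasks, including correlation detection [17] and sparse regression [18]. We know of no earlier matching bounds for learning a content-based selector.

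Our proofs borrow several ideas. Discarding atypical computation paths comes from [12, 14], and hybrid arguments for bounded-memory distinguishers appear in [19]. The exponent $(1-s)/(1+s)$ is familiar from locality-sensitive hashing [20]. Splitting coefficients into an $\ell_1$ head and an $\ell_2$ tail is due to Montgomery-Smith [21]. We add two ways of controlling the likelihood ratio of the memory state without losing a power of $L$: an induction over time scales, and a contraction estimate in $L^p$.

## 3 Training Attention with Bounded Memory

### 3.1 A One-Step RL Task with an Attention Bottleneck

A *frame* is a pair $(X,b)$. Here $X=(x_1,\dots,x_L)$ is an image and $b\in\{\pm1\}^L$ assigns a value to each patch. The values are uniform and independent of $X$, and frames are i.i.d.

A *head* $w$ maps $X$ to an ordered list $S_w(X)=(j_1,\dots,j_l)$ of distinct patches. A known *controller* $g:\{\pm1\}^l\to\{\pm1\}$ gives the policy

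$$f_w(X,b)=g(b_{j_1},\dots,b_{j_l}).$$

A teacher head $w$ is drawn from a prior $\nu$. The agent plays $a\in\{\pm1\}$ and receives the reward $ay$, where $y=f_w(X,b)$. The reward therefore reveals $y$.

We assume that $g$ is *balanced*, meaning that it has mean zero. Its *order* $k\in\{1,\dots,l\}$ is the smallest size of a set $T$ with nonzero Fourier coefficient $\hat g(T)$. Majority has order $1$ and parity has order $l$.

**Gaussian model:** The patches are independent $\mathcal N(0,I_c)$ vectors with $c\ge3$, and $\nu$ is uniform on the unit sphere. The list $S_w(X)$ consists of the $l$ patches with the largest scores $w^\top x_j$, in decreasing order. This is IAP-rank with the exact softmax kernel, no position encoding, and all queries equal to one learned vector. Lower bounds for it also apply to any larger family of heads that contains it.

### 3.2 Training the Head - Preliminaries

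A *learner with $M$ bits* has a state $m_t$ in a set of size $2^M$, where $M\ge1$ is an integer. The state $m_t$ is an arbitrary measurable function of $t$, $m_{t-1}$ and $(X_t,b_t,y_t)$. After $n$ frames, the state $m_n$ determines a policy $\pi$ of any form. Computation within a step and access to random bits are free. Weights, optimizer state, gradient accumulators and replay buffers all count toward $M$.

The *reward* of the learner is $\mathbb E[\pi(X,b)f_w(X,b)]$, averaged over the teacher, the training run and a fresh frame. Guessing earns $0$ and the teacher earns $1$.

### 3.3 Training the Head - Two Algorithms

**ES step:** For each frame, draw independent directions $\xi_1,\dots,\xi_N\sim\nu$ and compute

$$V_t=\frac1N\sum_{i=1}^N y_t\,f_{\xi_i}(X_t,b_t)\,\xi_i .$$

Output the head $\sum_tV_t$. This is one ES update from the zero vector, with the whole population scored on each frame. Only the running sum is stored.

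**Replay:** Store all frames to finite precision, and output any head consistent with their labels. We do not claim that this search is efficient.

## 4 The Theory of Compact Training

We begin with the quantity that controls the cost.

**Definition 4.1.** For a controller of order $k$, the *collision probability* is

$$\lambda=\sup_w\ \mathbb P_{w'\sim\nu,\,X}\big[S_w(X)\text{ and }S_{w'}(X)\text{ share at least }k\text{ patches}\big].$$

In all asymptotic statements, $L\to\infty$ while $l$, $g$ and $\delta\in(0,1)$ are fixed.

**Lemma 4.2.** *In the Gaussian model, if $c=L^{o(1)}$ and $c/\ln L\to\kappa\in[0,\infty]$, then $\lambda=L^{-E(\kappa,k)+o(1)}$.*

The first theorem does not need the Gaussian model. In particular, it applies to IAP-rank with any kernel and to dependent patches.

**Theorem 4.3.** *There is a constant $C=C(l,\delta)$ with the following property. For every task of Section 3.1, every learner with $M$ bits and $n\ge1$ frames has reward at most*

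$$C\big(M+\ln\tfrac1\lambda\big)^{C}\sqrt{n^{1+\delta}\lambda^{1-\delta}} .$$

The bottleneck is essential here. Unrestricted parities on $d$ bits have average correlation $2^{-d}$, yet Gaussian elimination learns them with $O(d^2)$ bits and $O(d)$ examples.

In the Gaussian model the bound is attained.

**Theorem 4.4 (Exact exponent for compact learners).** *In the Gaussian model, let $c=L^{o(1)}$ and $c/\ln L\to\kappa\in[0,\infty]$. Write $E=E(\kappa,k)$.*

1. *Every learner with $L^{o(1)}$ bits and at most $L^{E-\delta}$ frames has reward at most $o(1)$.*
2. *If $g$ is symmetric, the ES step with $n=N=\lceil L^{E+\delta}\rceil$ has reward $1-o(1)$. It uses $O(c\log L)$ bits and polynomially many operations.*

Our main result shows that, for large patches, the lower bound survives until the memory reaches the size of an image.

**Theorem 4.5 (Memory threshold).** *In the Gaussian model, let $c/\ln L\to\infty$.*

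1. *Every learner with at most $L^{1-\delta}$ bits and at most $L^{k-\delta}$ frames has reward at most $o(1)$.*
2. *If also $c=L^{o(1)}$, replay with $\lceil c\ln^2L\rceil$ frames has reward $1-o(1)$ and uses $L^{1+o(1)}$ bits.*

## 5 Consequences for Training

We ran no experiments. The table evaluates $E(\kappa,k)$, whose minimizer solves $\kappa s(1+s)=2k(1-s)$ when $0<\kappa<\infty$.

| | $\kappa=0$ | $\kappa=1$ | $\kappa=4$ | $\kappa=16$ | $\kappa=\infty$ |
|---|---|---|---|---|---|
| $k=1$ | 0 | 0.47 | 0.73 | 0.90 | 1 |
| $k=10$ | 0 | 1.35 | 3.08 | 5.60 | 10 |

**Patch size and bottleneck width:** With a symmetric controller and $c=o(\log L)$, which includes single pixels, ES needs only $L^{o(1)}$ frames. Larger patches raise the exponent. So does a larger $l$, in the worst case over controllers. Both trends have the direction reported in [2], although our model does not establish their cause in that benchmark.

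**Larger networks:** Take $c=\lceil\ln^2L\rceil$ and the parity controller. Then $O(\log^4L)$ stored frames suffice. Any architecture trained in one pass, with at most $L^{1-\delta}$ bits of weights and optimizer state, needs $L^{l-o(1)}$ frames.

**Content versus position:** If the relevant patches had fixed positions, a learner could test $M$ candidate sets at a time and finish in $\tilde O(1+L^l/M)$ frames. Theorem 4.5 shows that large patches selected by content allow no such gradual tradeoff.

## 6 Conclusion

In a Gaussian model of attention bottlenecks, we found the exact exponent of the number of frames that compact learners need, and showed that ES attains it. For large patches, the exponent drops from $k$ to $0$ when the memory passes the size of an image. Several questions remain open: finite $\kappa$ with polynomial memory, multiple passes, growing $l$, and whether a polynomial-time learner with unlimited memory can beat the exponent $k$ for large patches.

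## A APPENDIX: How Many Frames Does an Attention Bottleneck Need?

### A.1 Standard Facts

Write $\chi_U(b)=\prod_{j\in U}b_j$. Facts (F1) and (F2) are in [22, Chapters 9 and 11].

**(F1)** For $q\ge2$, $\ \|\sum_U\beta_U\chi_U\|_q^2\le\sum_U(q-1)^{|U|}\beta_U^2$.

**(F2)** A polynomial $P$ of degree $D$ in independent standard Gaussians satisfies $\|P\|_q\le(q-1)^{D/2}\|P\|_2$ for $q\ge2$. If $G,G'$ are $s$-correlated standard Gaussian vectors and $\phi$ has Hermite components $\phi^{=i}$, then $\mathbb E[\phi(G)\phi(G')]=\sum_is^i\|\phi^{=i}\|_2^2$.

**(F3)** For a fixed unit vector $w$ and a uniform unit vector $w'$ in $\mathbb R^c$, the overlap $s=w^\top w'$ has density $\Theta(\sqrt c)(1-s^2)^{(c-3)/2}$. For even $D$, $\ \mathbb Es^D\le(D/c)^{D/2}$.

**(F4)** Among $L$ independent standard Gaussians, two of the top $l+1$ lie within $\epsilon$ of each other with probability $O(\epsilon\sqrt{\ln L}+1/L)$.

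Indeed, the maximum exceeds $2\sqrt{\ln L}$ with probability at most $1/L$. Given that the $(i+1)$-st largest equals $\theta\le2\sqrt{\ln L}$, the $i$ larger ones are independent Gaussians conditioned to exceed $\theta$. Their density is $O(\sqrt{\ln L})$.

**(F5)** [23] Suppose a class contains the target and induces at most $\Pi$ labelings on any $2n$ points, where $n\ge8/\epsilon$. The probability that some member has error above $\epsilon$ and fits $n$ random examples is at most $2\Pi\,2^{-\epsilon n/2}$.

### A.2 Proofs

#### A.2.1 Proof of Lemma 4.2

Two heads with overlap $s$ have $s$-correlated score vectors $G,G'\in\mathbb R^L$. For $1\le j\le l$, let $O_j(s)$ be the probability that their lists share at least $j$ patches. With $s_+=\max(s,0)$, we claim that

$$O_j(s)\le L^{-j\frac{1-s_+}{1+s_+}+o(1)}\quad\text{uniformly on }[-1,1],\tag{1}$$

$$O_j(s)\ge L^{-j\frac{1-s}{1+s}-o(1)}\quad\text{uniformly on compact subsets of }[0,1).\tag{2}$$

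For (1), choose $\theta$ with $\mathbb P[G_1>\theta]=\ln^2L/L$, so that $\theta^2=(2-o(1))\ln L$. Except with probability $e^{-\Omega(\ln^2L)}$, all selected scores in both lists exceed $\theta$. A given coordinate exceeds $\theta$ in both vectors with probability at most

$$\mathbb P[G_1+G_1'>2\theta]\le e^{-\theta^2/(1+s_+)}.$$

A union bound over sets of $j$ coordinates gives (1).

For (2), take $\theta=\sqrt{2\ln L}$, so that $L\,\mathbb P[G_1>\theta]\to0$. For a $j$-set $U$, consider the event that the coordinates in $U$ exceed $\theta$ in both vectors and no other coordinate does so in either. These events are disjoint, and each puts $U$ in both lists. The density of $(G_1,G_1')$ on $[\theta,\theta+1]^2$ is at least $e^{-\theta^2/(1+s)-O(\theta)}$. Summing over $U$ gives (2).

By rotation invariance, $\lambda=\mathbb E\,O_k(s)$. By (1) and (F3), $\lambda\le L^{-E(\kappa_L,k)+o(1)}$ with $\kappa_L=(c-3)/\ln L$. The function $E(\cdot,k)$ is concave and tends to $0$ and $k$ at the two ends of $[0,\infty]$, so it is continuous there. This gives the upper bound.

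For the lower bound with $\kappa<\infty$, integrate (2) over $[s_0,s_0+1/\ln L]$ and optimize over fixed $s_0\in(0,1)$. For $\kappa=\infty$, integrate (2) over $[0,1/2]$. $\square$

#### A.2.2 Proof of Theorem 4.3

By fixing its random bits, we may assume that the learner is deterministic. For functions of $w$, write $\nu(u)=\int u\,d\nu$ and $\langle u,v\rangle=\nu(uv)$.

Let $\mathbb P_0$ and $\mathbb E_0$ refer to the *null process*, in which each $y_t$ is an independent uniform sign. Under teacher $w$, observation $t$ has density $1+F_t(w)$ relative to the null, where

$$F_t(w)=y_tf_w(X_t,b_t).$$

Let $P_t^w$ and $P_t^0$ be the transition matrices of the state in the two processes. Then $P_t^w\le2P_t^0$ entrywise. Let $\mu_t$ be the null law of $m_t$.

Every monomial of $f_w(X,\cdot)$ involves at least $k$ selected patches. So $\mathbb E_b[f_wf_{w'}]=0$ unless the two lists share $k$ patches. For $u\ge0$, define

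$$Q_u(X)=\iint u(w)u(w')\,\mathbf 1[S_w(X),S_{w'}(X)\text{ share at least }k\text{ patches}]\,d\nu\,d\nu .$$

Using $2u(w)u(w')\le u(w)^2+u(w')^2$, we obtain for all $|v|\le u$

$$\mathbb E_b\langle v,f_\cdot(X,b)\rangle^2\le Q_u(X),\qquad \mathbb E_XQ_u(X)\le\lambda\,\nu(u^2).\tag{3}$$

A *pruning* is a family of nonnegative measures $\rho_t^w$ on states, with $\rho_0^w=\mu_0$ and $\rho_t^w\le\rho_{t-1}^wP_t^w$. Its *loss* is one minus the final total mass, averaged over $w$. Its *likelihood ratio* is the random function

$$R_t(w)=\rho_t^w(m_t)/\mu_t(m_t).$$

The pruning is *$K$-bounded* if $R_t\le K$ always. Note that $\mathbb E_0\nu(R_t)\le1$.

**Lemma A.1.** *Every pruning satisfies*

$$R_t(w)\le1+\mathbb E_0\Big[\sum_{i\le t}R_{i-1}(w)F_i(w)\,\Big|\,m_t\Big],\tag{4}$$

$$\text{reward}\le\sqrt\lambda+2\,\text{loss}+2\,\mathbb E_0\nu\big((R_n-1)_+\big).\tag{5}$$

*Proof.* Iterating $\rho_i^w\le\rho_{i-1}^wP_i^0+\rho_{i-1}^w(P_i^w-P_i^0)$ gives

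$$\rho_t^w\le\mu_t+\sum_{i\le t}\rho_{i-1}^w(P_i^w-P_i^0)P_{i+1}^0\cdots P_t^0 .$$

At a state $\sigma$, term $i$ equals $\mathbb E_0[R_{i-1}(w)F_i(w)\mathbf 1_{m_t=\sigma}]$. This proves (4).

The true law of $m_n$ dominates $\rho_n^w$. Hence, for any function $h(w,m_n)\in[0,1]$, the true expectation of $h$ is at most

$$\text{loss}+\mathbb E_0\nu(h)+\mathbb E_0\nu((R_n-1)_+).$$

Take $h=(1+\mathbb E_{X,b}[\pi f_w])/2$. By (3) and Cauchy–Schwarz, $\nu(h)\le(1+\sqrt\lambda)/2$ for every fixed policy $\pi$. This proves (5). $\square$

Call a random function $u_i(w)$ *predictable* if it is determined by the observations before time $i$. Put

$$A=M+\ln\tfrac1\lambda,\qquad H=2(2M)^{l+1}.$$

**Lemma A.2.** *Let $0\le u_i\le1$ be predictable, and let $W$ be a set of heads determined by $m_t$. Then $Z=\sum_{i\le t}\langle\mathbf 1_Wu_i,F_i\rangle$ satisfies*

$$\mathbb E_0Z\le A\,\mathbb E_0\nu(W)+2t\lambda,\tag{6}$$

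$$\mathbb E_0Z\le\sqrt{Ht\lambda\,\max\nolimits_i\mathbb E_0\nu(u_i)} .\tag{7}$$

*Proof.* The set $W$ takes at most $2^M$ values $W_\sigma$. Put $z_i^\sigma=\langle\mathbf 1_{W_\sigma}u_i,F_i\rangle$. Given the past, this variable is symmetric and bounded by $\nu(W_\sigma)$. By (3), its variance is at most $\lambda\nu(W_\sigma)$.

For each $\sigma$ with $\nu(W_\sigma)>0$, let $Y_\sigma=(\sum_iz_i^\sigma-t\lambda)/\nu(W_\sigma)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E_0e^{Y_\sigma}\le1$. Thus $Y=\max_\sigma Y_\sigma$ satisfies

$$\mathbb E_0(Y-A)_+\le2^Me^{-A}\le\lambda.$$

Now (6) follows from $Z\le t\lambda+A\nu(W)+(Y-A)_+$.

For (7), fix $\theta>0$. Averaging over $y_i$ and using $\cosh x\le e^{x^2/2}$ gives

$$\mathbb E_0\exp\Big(\theta\sum_iz_i^\sigma-\frac{\theta^2}2\sum_i(z_i^\sigma)^2\Big)\le1.$$

Summing over $\sigma$ and applying Jensen's inequality,

$$\mathbb E_0Z\le\frac M\theta+\frac\theta2\sum_i\mathbb E_0\max_\sigma(z_i^\sigma)^2 .$$

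Given the past, $X_i$ and $y_i$, each $z_i^\sigma$ is a polynomial of degree at most $l$ in $b_i$. By (F1) with $q=2M$, and by (3),

$$\mathbb E_b\max_\sigma(z_i^\sigma)^2\le\Big(\sum_\sigma\mathbb E_b|z_i^\sigma|^{2M}\Big)^{1/M}\le2(2M)^lQ_{u_i}(X_i).$$

Average using (3) and optimize over $\theta$. $\square$

The next lemma shows that a large bound on the likelihood ratio improves itself. Fix an integer $r\ge1$ and put $B=(2A)^r$.

**Lemma A.3.** *A $K$-bounded pruning of length $t\ge1$, with $K\ge B$, satisfies*

$$\mathbb E_0\nu((R_t-B)_+)\le4HKt\,\lambda^{1-2^{-r}}.$$

*Proof.* Let $e(a)=\max_{t'\le t}\mathbb E_0\nu((R_{t'}-a)_+)$. Fix $a\ge0$ and $t'\le t$, and take $W=\{R_{t'}>1+Aa\}$. By (4),

$$\mathbb E_0\nu\big((R_{t'}-1-Aa)_+\big)\le\mathbb E_0\sum_{i\le t'}\langle\mathbf 1_WR_{i-1},F_i\rangle-Aa\,\mathbb E_0\nu(W).$$

Split $R_{i-1}=\min(R_{i-1},a)+(R_{i-1}-a)_+$. Apply (6) to the first part divided by $a$, omitting it if $a=0$. Apply (7) to the second part divided by $K$. The terms with $\nu(W)$ cancel, leaving

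$$e(1+Aa)\le2at\lambda+\sqrt{HKt\lambda\,e(a)} .$$

Set $a_0=0$ and $a_{j+1}=1+Aa_j$, so that $a_r\le B$. With $\Delta=4HKt\lambda$, we have $e(a_0)\le1$ and, for $j<r$,

$$e(a_{j+1})\le\tfrac12\Delta+\tfrac12\sqrt{\Delta\,e(a_j)}.$$

If $\Delta>1$, the lemma is trivial. Otherwise induction gives $e(a_j)\le\Delta^{1-2^{-j}}$. The lemma follows because $\Delta\ge\lambda$. $\square$

Truncating at level $B$ after every frame would incur this loss $n$ times. We truncate on several time scales instead.

**Lemma A.4.** *For integers $N\ge1$ and $j\ge0$, every $M$-bit learner of length $N^j$ has a $2B^j$-bounded pruning with loss at most*

$$\epsilon_j=8jHB^jN^{j+1}\lambda^{1-2^{-r}}.$$

*Proof.* For $j=0$, the true laws form such a pruning. For $j\ge1$, divide time into $N$ blocks of length $N^{j-1}$. We maintain $\rho^w\le B\mu$ at block boundaries.

From each starting state $\sigma$, the next block is itself a learner. Take its pruning from the induction hypothesis, and mix these prunings with the weights $\rho^w(\sigma)\le B\mu(\sigma)$. The mixture is $2B^j$-bounded throughout the block and loses at most $B\epsilon_{j-1}$.

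At the end of the block, replace $\rho^w$ by $\min(\rho^w,B\mu)$. Apply Lemma A.3 to the whole pruning constructed so far. It shows that this replacement loses at most $8HB^jN^j\lambda^{1-2^{-r}}$. Summing both losses over the $N$ blocks gives $\epsilon_j$. $\square$

To finish the proof of the theorem, choose $r$ with $2^{-r}\le\delta$, and let $J=\lceil1/\delta\rceil$ and $N=\lceil n^{1/J}\rceil$. Pad the learner with idle steps to length $N^J$, and take the pruning of Lemma A.4. Put $K=2B^J$.

Apply (4) and (7) with $u_i=R_{i-1}/K$ and $W=\{R_{N^J}>1\}$. This gives

$$\mathbb E_0\nu((R_{N^J}-1)_+)\le\sqrt{HKN^J\lambda}\le\sqrt{\epsilon_J}.$$

By (5), the reward is at most $5\sqrt{\epsilon_J}$, which also holds trivially if $\epsilon_J>1$. Since $N^{J+1}\le2^{J+1}n^{1+\delta}$, this is the stated bound. $\square$

#### A.2.3 Proof of Theorem 4.4

Part 1 follows from Lemma 4.2 and Theorem 4.3, the latter applied with $\delta/(4l)$ in place of $\delta$.

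For part 2, let $\Gamma(s)=\mathbb E[f_wf_{w'}]$ for heads with overlap $s$. Since $g$ is symmetric, $\hat g(T)=\hat g_{|T|}$ depends only on $|T|$. Therefore

$$\Gamma(s)=\sum_{j\ge k}\hat g_j^2\ \mathbb E\binom{|S_w\cap S_{w'}|}{j},\qquad\text{and so}\qquad \hat g_k^2O_k(s)\le\Gamma(s)\le O_k(s).$$

By (F2), $\Gamma(s)=\sum_i\Gamma_is^i$ with all $\Gamma_i\ge0$. For the random overlap of (F3), put

$$\gamma=\mathbb E[s\Gamma(s)]=\tfrac12\mathbb E\big[s(\Gamma(s)-\Gamma(-s))\big].$$

The last integrand is nonnegative. We claim that $\gamma\ge L^{-E-o(1)}$.

If $\kappa<\infty$, restrict the integral to $[s_0,s_0+1/\ln L]$ for a fixed $s_0\in(0,1)$. On that interval $\Gamma(-s)=o(\Gamma(s))$, by (1) and (2). The claim follows as in Lemma 4.2.

If $\kappa=\infty$, use $\gamma\ge\Gamma_1\mathbb Es^2=\Gamma_1/c$. For a $k$-set $U$ and $j\in U$, the coefficient of $G_j\chi_U(b)$ in $f_w$ is $\hat g_k\mathbb E[G_j\mathbf 1_{U\subseteq S_w}]$. This expectation equals $\binom lk/\binom Lk$ times the expected average of the top $l$ scores, and that average exceeds $1$ for large $L$. Summing squares over $U$ gives $\Gamma_1\ge\hat g_k^2/\binom Lk$. This proves the claim.

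By rotation invariance, $\mathbb EV_t=\gamma w$. Expanding the square gives $\mathbb E\|V_t\|^2\le\gamma+1/N\le2\gamma$. Hence

$$\mathbb E\Big\|\frac1{n\gamma}\sum_tV_t-w\Big\|^2\le\frac2{n\gamma}\le L^{-\delta+o(1)} .$$

With probability $1-o(1)$, the rescaled output is within $L^{-\delta/3}$ of $w$. On a fresh frame, all its scores are then within $L^{-\delta/4}$ of the teacher's with probability $1-o(1)$. By (F4), the two lists agree with probability $1-o(1)$.

Finally, round each coordinate of $V_t$ to a multiple of $L^{-l-2}/c$. This moves the rescaled output by at most $L^{-2+o(1)}$, and the running sum then fits in $O(c\log L)$ bits. $\square$

#### A.2.4 Proof of Theorem 4.5

We first prove part 1, keeping the notation of Section A.2.2. We may assume that $M=\lfloor L^{1-\delta}\rfloor$ and $n\le L^{k-\delta}$. All probabilities refer to the null process.

A quantity is *negligible* if it is $L^{-\omega(1)}$, uniformly over learners. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

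Put $\eta=\delta/8$ and $K=L^\eta$. Fix an even integer $p$ with $\eta(p-1)\ge k+1$. Norms of functions of $w$ are taken with respect to $\nu$, and $C$ denotes constants depending only on $l$ and $\delta$.

We need a moment bound for adaptively chosen polynomials.

**Lemma A.5.** *Fix $j\ge1$. For each $j$-set $U$, let $\beta_{i,U}$ be determined by $X_i$ and the observations before time $i$. If $\sum_{i,U}\beta_{i,U}^2\le V$ always, then for every $q\ge2$*

$$\mathbb E_0\Big|\sum_{i,U}\beta_{i,U}\,y_i\chi_U(b_i)\Big|^q\le(q^jV)^{q/2}.$$

*Proof.* Let $Z_i$ be the sum through time $i$, and let $V_i=V-\sum_{i'\le i}\sum_U\beta_{i',U}^2\ge0$. Condition on the past, $X_i$ and $y_i$, and take norms over $b_i$. By the triangle inequality and (F1),

$$\|Z_i^2+q^jV_i\|_{q/2}\le\|Z_i\|_q^2+q^jV_i\le Z_{i-1}^2+q^jV_{i-1}.$$

So $(Z_i^2+q^jV_i)^{q/2}$ is a supermartingale. $\square$

**Step 1: the pruning.** Given $\rho_{t-1}^w$, let $R_t^+$ be the likelihood ratio of $\rho_{t-1}^wP_t^w$. Define

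$$R_t=\begin{cases}\min(R_t^+,K)&\text{if }\|R_t^+\|_p\le2,\\0&\text{otherwise.}\end{cases}$$

Then $R_t\le K$, $\|R_t\|_p\le2$ and $R_t^+\le2K$ always. Inequality (4) also holds with $R_t^+$ on its left side.

Fix $t\le n$. For each state $\sigma$, choose $h_\sigma\ge0$ with $\|h_\sigma\|_{p/(p-1)}\le1$ such that

$$\langle h_\sigma,R_t^+-1\rangle=\|(R_t^+-1)_+\|_p\quad\text{when }m_t=\sigma .$$

Let $\tau=L^{-\delta/(2p)}$. Steps 2–5 show that w.o.p.

$$\max_\sigma\Big\langle h_\sigma,\sum_{i\le t}R_{i-1}F_i\Big\rangle\le2^{l+2}\tau .\tag{8}$$

Expand $g$ in its Fourier basis. Fix a set of ranks $T$ with $\hat g(T)\ne0$, and let $j=|T|\ge k$. For a $j$-set $U$, let $I_{i,U}(w)$ indicate that the entries of $S_w(X_i)$ with ranks in $T$ form the set $U$. For each $i$ and $w$, exactly one of these indicators equals $1$.

The contribution of $T$ to $F_i$ is $\hat g(T)\sum_UI_{i,U}\,y_i\chi_U(b_i)$, and $|\hat g(T)|\le1$. It therefore suffices to show that w.o.p.

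$$\max_\sigma\Big|\sum_{i\le t}\sum_U\langle h_\sigma,R_{i-1}I_{i,U}\rangle\,y_i\chi_U(b_i)\Big|\le4\tau.\tag{9}$$

**Step 2: splitting the indicators.** We construct a decomposition $I_{i,U}=\phi_{i,U}+\psi_{i,U}$, determined by $X_i$, with two properties:

- **(a)** $|\phi_{i,U}|\le L^{-j+\eta}$ everywhere.
- **(b)** For every predictable $u_i$ bounded in absolute value by a fixed power of $L$, the quantity $\mathbb E_0\langle u_i,\psi_{i,U}\rangle^2$ is negligible.

Since $c/\ln L\to\infty$, we can choose an even $D$ with $D=o(\ln L)$ and $D\ln(c/D)=\omega(\ln L)$. View $I=I_{i,U}$ as a function of the score vector $G$. Let $I^{\rm lo}$ be its Hermite projection onto degrees at most $D$, and let $I^{\rm hi}=I-I^{\rm lo}$.

For a fixed $s\in(0,1)$, (F2) and symmetry among the sets $U$ give

$$\|I^{\rm lo}\|_2^2\le s^{-D}\,\mathbb E[I(G)I(G')]\le s^{-D}O_j(s)\Big/\binom Lj .$$

By (1), and since $s$ can be arbitrarily small, $\|I^{\rm lo}\|_2\le L^{-j+o(1)}$. By (F2), the same bound holds for $\|I^{\rm lo}\|_q$ for every fixed $q$.

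Let $\phi$ be $I^{\rm lo}$ clipped to $[-L^{-j+\eta},L^{-j+\eta}]$, and let $\psi=I-\phi$. Property (a) holds by construction. The moment bounds show that $\mathbb E(I^{\rm lo}-\phi)^2$ is negligible.

By (F2), $|\mathbb E[I^{\rm hi}(G)I^{\rm hi}(G')]|\le|s|^D$ at overlap $s$. So by (F3), given the past,

$$\mathbb E\langle u_i,I^{\rm hi}\rangle^2\le\|u_i\|_\infty^2(D/c)^{D/2},$$

which is negligible. Since $\psi=I^{\rm hi}+(I^{\rm lo}-\phi)$, property (b) follows.

**Step 3: the contribution of $\phi$.** Let

$$\Lambda(w)=\sum_{i\le t}\sum_UR_{i-1}(w)\phi_{i,U}(w)\,y_i\chi_U(b_i).$$

For each $w$, Lemma A.5 applies with $V=nK^2L^{-j+2\eta}\le L^{-\delta/2}$. So for every fixed $q\ge p$,

$$\mathbb E_0\|\Lambda\|_p^q\le\mathbb E_0\nu(|\Lambda|^q)\le q^{jq/2}L^{-q\delta/4}.$$

Hence $\|\Lambda\|_p\le L^{-\delta/8}\le\tau$ w.o.p. By Hölder's inequality, $\phi$ contributes at most $\tau$ to (9).

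**Step 4: a uniform $L^p$ bound for $\psi$.** Put $N=(2M)^j$. Call an array $\alpha=(\alpha_{i,U})$ *admissible* if $|\alpha_{i,U}|\le1$ and $\sum\alpha_{i,U}^2\le N$. We claim that w.o.p., simultaneously for all admissible $\alpha$,

$$\Big\|\sum_{i\le t}\sum_U\alpha_{i,U}R_{i-1}\psi_{i,U}\Big\|_p\le\tau .\tag{10}$$

Consider the functions obtained by multiplying $R_{i-1}^e$, where $0\le e\le p$ is an integer, by at most $p$ factors $R_{i'-1}\psi_{i',U'}$ with $i'<i$. They are predictable and polynomially bounded, and there are polynomially many of them. By (b), Markov's inequality and a union bound, w.o.p. each has negligible inner product with every $\psi_{i,U}$. The rest of this step is deterministic on that event.

Fix an admissible $\alpha$, and set

$$\Theta_i=\sum_U\alpha_{i,U}\psi_{i,U},\qquad\Phi_i=\sum_{i'\le i}R_{i'-1}\Theta_{i'},\qquad v_i=4L^{-j+2\eta}\sum_U\alpha_{i,U}^2 .$$

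The bound on $M$ gives $\sum_iv_i\le CL^{-3\delta/4}$. Expanding the power shows that $\langle\Phi_{i-1}^{e'}R_{i-1}^e,\psi_{i,U}\rangle$ is negligible for all integers $0\le e,e'\le p$, uniformly in $\alpha$.

The indicators $I_{i,U}$ have disjoint supports. Together with (a) and Cauchy–Schwarz, this gives $|\Theta_i|\le2$ and

$$\Theta_i^2\le2\sum_U\alpha_{i,U}^2I_{i,U}+2\Big(\sum_U\alpha_{i,U}\phi_{i,U}\Big)^2\le2\sum_U\alpha_{i,U}^2\psi_{i,U}+v_i .\tag{11}$$

Since $p$ is even and $|\Theta_i|\le2$, Taylor's formula gives

$$\Phi_i^p\le\Phi_{i-1}^p+p\,\Phi_{i-1}^{p-1}R_{i-1}\Theta_i+C\,\Theta_i^2\big(\Phi_{i-1}^{p-2}R_{i-1}^2+R_{i-1}^p\big).$$

The last bracket is nonnegative, so we may substitute (11) and integrate over $w$. Every term containing some $\psi_{i,U}$ is negligible. By Hölder's inequality and $\|R_{i-1}\|_p\le2$,

$$\nu(\Phi_i^p)\le\nu(\Phi_{i-1}^p)+Cv_i\big(1+\nu(\Phi_{i-1}^p)\big)+L^{-\omega(1)} .$$

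Iterating gives $\nu(\Phi_t^p)\le CL^{-3\delta/4}\le\tau^p$ for large $L$. This proves (10).

**Step 5: the contribution of $\psi$.** Fix $\sigma$ and let $\beta_{i,U}=\langle h_\sigma,R_{i-1}\psi_{i,U}\rangle$. On the event (10), we have $\sum\alpha_{i,U}\beta_{i,U}\le\tau$ for every admissible $\alpha$. Call a coefficient *large* if $|\beta_{i,U}|>\tau/N$, and *small* otherwise.

There are fewer than $N$ large coefficients, since otherwise the signs of $N$ of them would violate this inequality. Taking $\alpha$ to be the signs of all the large coefficients shows that their absolute values sum to at most $\tau$.

The small coefficients have squared sum at most $\tau^2/N$. Otherwise, rescaling them to Euclidean norm $\sqrt N$ would give an admissible $\alpha$ with $\sum\alpha_{i,U}\beta_{i,U}>\tau$.

Now keep only the small coefficients, and replace them by zero from the first time $i$ at which their running squared sum would exceed $\tau^2/N$. The resulting array is defined on the whole probability space and satisfies the hypothesis of Lemma A.5 with $V=\tau^2/N$. On the event (10), it equals the array of small coefficients.

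With $q=2M$, Lemma A.5 bounds the $q$-th moment of the corresponding sum by $\tau^q$. So this sum exceeds $2\tau$ in absolute value with probability at most $4^{-M}$. By a union bound over the $2^M$ states, w.o.p. $\psi$ contributes at most $3\tau$ to (9). This proves (9), and hence (8).

**Step 6: conclusion.** Let $\mathcal B_t$ be the event that (8) fails. The left side of (8) never exceeds $nK$. So by (4),

$$\|(R_t^+-1)_+\|_p\le2^{l+2}\tau+nK\,\mathbb P_0[\mathcal B_t\mid m_t].$$

The last term has negligible expectation. Thus $\|R_t^+\|_p\le2$ w.o.p., and $\mathbb E_0\nu((R_n-1)_+)=o(1)$.

When $\|R_t^+\|_p\le2$, truncation at $K$ removes at most $2^pK^{1-p}$ from $\nu(R_t^+)$. The total loss is therefore at most

$$n\big(2^pK^{1-p}+L^{-\omega(1)}\big)=o(1).$$

Finally, (1) gives $\lambda\le\mathbb P[s>1/2]+L^{-k/3+o(1)}=o(1)$. Part 1 now follows from (5).

**Part 2.** Take $n=\lceil c\ln^2L\rceil$. Clip every coordinate of every patch to $[-L,L]$ and round it to a multiple of $L^{-3}$. The stored frames occupy $O(nLc\log L)=L^{1+o(1)}$ bits.

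By (F4), rounding changes the teacher's list on a given frame with probability $O(1/L)$. So with probability $1-o(1)$, all stored labels agree with the teacher applied to the rounded frames.

Let all heads act on rounded frames, breaking ties by position. On any $2n$ frames, their lists are determined by the signs of at most $2nL^2$ linear forms in $w$. They therefore induce at most $(4nL^2+1)^c=e^{O(c\ln L)}$ labelings. By (F5), with probability $1-o(1)$ every consistent head has error $O(1/\ln L)$. The reward is $1-o(1)$. $\square$
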